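\documentclass[a4paper]{article}
\usepackage{amsmath,amsthm,amssymb,booktabs}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\def\R{{\mathbb R}}\def\EE{{\mathbb E}}\def\PP{{\mathbb P}}\def\T{^{\top}}
\def\Db{{\mathsf D}}\def\Gb{{\mathsf G}}\def\Ib{{\mathsf I}}\def\Qb{{\mathsf Q}}
\def\Sb{{\mathsf S}}\def\Ub{{\mathsf U}}\def\Vb{{\mathsf V}}\def\Wb{{\mathsf W}}
\def\e{{\mathbf e}}\def\g{{\mathbf g}}\def\s{{\mathbf s}}\def\vv{{\mathbf v}}
\def\x{{\mathbf x}}\def\z{{\mathbf z}}
\def\Po{P_{\rm opt}}\def\Pa{P_{\rm alg}}

\title{Easy and hard Wasserstein radii for distributionally robust standard quadratic optimization with Gaussian data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

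\begin{abstract}
Under Wasserstein ambiguity, the distributionally robust standard quadratic optimization problem amounts to minimizing $\x\T(\overline\Qb+\theta\Ib)\x$ over the standard simplex, where $\overline\Qb$ is the sample mean and $\theta$ the radius. For samples from the Gaussian Orthogonal Ensemble, a vertex solves this problem with high probability at $\theta=0$, and the problem is convex for large $\theta$. We prove that there is an algorithmic barrier in between. On an open interval of suitably scaled radii, every algorithm whose output is a Lipschitz function of the data misses the optimal value by a fixed fraction, except with exponentially small probability. Algorithms of the same class are nearly optimal for small radii, and for all radii above $1/\sqrt2$ times the convexity threshold. No hypothesis on the structure of the Parisi measure is used.
\end{abstract}
\textbf{Keywords:} Gaussian Orthogonal Ensemble, average-case hardness, Lipschitz algorithms, Parisi formula, logarithmic Sobolev inequality

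\section{Introduction}

\subsection{Motivation and historical remarks}

Let $\Delta:=\{\x\in\R^n_+:\e\T\x=1\}$. In the distributionally robust standard quadratic optimization problem, one minimizes over $\Delta$ the worst expectation of $\x\T\widetilde\Qb\x$ among all laws within Wasserstein distance $\theta$ of the empirical law. Bomze, de Vicente, Lisser and Zhang \cite[Theorem~3.2]{BVLZ} showed that, under the Frobenius norm, this is the standard quadratic problem (StQP)
\begin{equation}\label{DR}\tag{DRStQP}
\min_{\x\in\Delta}\ \x\T(\overline\Qb+\theta\Ib)\x\,,
\end{equation}
with $\overline\Qb$ the sample mean. In their experiments on small clique instances, the solver is fast for small and for large radii and much slower in between \cite[Example~5.2]{BVLZ}. They attribute this peak to a more complicated optimization landscape. Since $\theta\Ib$ only moves the problem towards convexity, one may ask whether robustness can really turn an easy family of instances into a hard one.

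The Gaussian Orthogonal Ensemble (GOE), one of the two noise models in \cite{BVLZ}, is a natural test case, because random StQPs without the term $\theta\Ib$ are easy. Their solutions are sparse \cite{CPZ}. For GOE data, with high probability the best vertex is optimal \cite{Chen1} and the doubly nonnegative relaxation is exact \cite{Chen2}. With a diagonal shift comparable to the spectral norm, the problem is the random replicator model, which has been studied by the non-rigorous replica method \cite{DO,BP}. The shift at which the matrix becomes copositive was determined in \cite{MR}.

The closest rigorous results concern spin glasses. Message passing finds near ground states of the Sherrington--Kirkpatrick model, which is the GOE form over the cube, provided that its Parisi measure has no gap \cite{Mon,AMS,Sel}. Absence of gaps was recently proved at positive temperature, with and without external field \cite{Lop1,Lop2}, and at zero temperature without field \cite{HBC}. In the other direction, Huang and Sellke \cite{HS1,HS2} determined the best value that Lipschitz algorithms can reach on cubes and on products of spheres. For quadratic objectives, overlap gaps are known in discrete problems with very sparse solutions, such as submatrix selection \cite{GL,GJS}.

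We show that the simplex behaves differently from the cube. To our knowledge, this is the first average-case algorithmic barrier for StQPs with Gaussian data. The relative gap vanishes at both ends of the range of radii, so the proof has to work at intermediate values, where there is no small parameter.

\subsection{Notations, contributions and organization of the paper}

\subsubsection*{Matrices and probability.}
We write $\mathcal S^n$ for the symmetric matrices, $\e$ for the all-ones vector, and $\|\cdot\|$, $\|\cdot\|_F$, $\|\cdot\|_{\rm op}$ for the Euclidean, Frobenius and spectral norms. A matrix $\Gb\sim{\rm GOE}(n)$ has independent centered Gaussian entries on and above the diagonal, of variance $2$ and $1$ respectively. Throughout, $Z$ is standard normal, $(B_t)$ is a standard Brownian motion, and
\[
\psi(\mu):=\sqrt{\EE(Z-\mu)_+^2}\,.
\]
For $\mu>0$ we have $\PP[Z>\mu+t]\le e^{-\mu t}\,\PP[Z>\mu]$ for all $t\ge0$, whence
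\begin{equation}\label{tail}
\psi(\mu)^2\le 2\,\PP[Z>\mu]/\mu^2 .
\end{equation}
An event holds \emph{with overwhelming probability} (w.o.p.) if, for some $c>0$, its probability is at least $1-e^{-cn}$ for all large $n$.

\subsubsection*{Main contributions and organization.}
The main result is Theorem~\ref{main}. Write the radius as $u$ times half the asymptotic spectral norm of $\overline\Qb$, so that the convexity threshold is $u=2$. This paper
\begin{itemize}
\item proves that on an open interval of values $u\in(0,\sqrt2)$, no Lipschitz algorithm gets within a fixed relative error of the optimum;
\item obtains this from a strict inequality between two Parisi-type variational problems (Theorem~\ref{gap}), which is the main new ingredient;
\item shows, by more standard arguments, that Lipschitz algorithms are nearly optimal as $u\downarrow0$ and for every $u>\sqrt2$.
\end{itemize}
Section~2 introduces the two variational problems. One ranges over convex nondecreasing multipliers and the other over all nondecreasing multipliers. Section~3 shows that the first bounds the optimum and the second bounds algorithms. Section~4 proves that they differ, and Section~5 returns to the DRStQP. Appendix~A contains the regularity theory.

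\section{Basics on the Gaussian model}

\subsection{The setting}

Let the $N$ samples be independent copies of $\beta$ times a GOE matrix. Then $\overline\Qb=\beta\Gb/\sqrt N$ with $\Gb\sim{\rm GOE}(n)$. Put
\[
\theta=u\,\beta\sqrt{n/N},\qquad \Wb:=-\Gb/\sqrt n .
\]
Up to a positive factor, the objective of \eqref{DR} is
\[
F_u(\x):=n\,\x\T(u\Ib-\Wb)\x,\qquad\text{with minimum}\quad F_u^*:=\min_{\x\in\Delta}F_u(\x).
\]
We call $\x\in\Delta$ \emph{$\varepsilon$-optimal} if $F_u(\x)-F_u^*\le\varepsilon|F_u^*|$.

\begin{definition}
An \emph{$L$-Lipschitz algorithm} is a map $\mathcal A:\mathcal S^n\to\Delta$ with
\[
\|\mathcal A(\Gb)-\mathcal A(\Gb')\|\le \tfrac Ln\,\|\Gb-\Gb'\|_F\quad\text{for all }\Gb,\Gb'\in\mathcal S^n .
\]
It may depend on $u$ and on an independent random seed, on which we always condition. Its running time is not restricted.
\end{definition}

This is the class of \cite{HS1}, scaled to the simplex. A map that satisfies the inequality on a subset of $\mathcal S^n$ extends to an $L$-Lipschitz algorithm, by Kirszbraun's theorem and projection onto $\Delta$. Since $\|\Wb\|_{\rm op}\le3$ w.o.p., the class covers any fixed number of projected gradient steps from the barycenter, with or without momentum or noise. It likewise covers approximate message passing.

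For $\s\in\R^n_+\setminus\{\mathbf 0\}$ and $\mu\in\R$ put
\[
\ell(\s):=\frac{\e\T\s}n,\qquad H_\mu(\s):=\frac{\s\T\Wb\s}{2n}-\mu\,\ell(\s).
\]
Then
\begin{equation}\label{hom}
F_u\Big(\frac{\s}{\e\T\s}\Big)=\frac{u\|\s\|^2/n-2H_\mu(\s)-2\mu\,\ell(\s)}{\ell(\s)^2}\,.
\end{equation}
Minimizing the right-hand side over the value of $\ell(\s)$ gives
\begin{equation}\label{low}
u\|\s\|^2/n-2H_\mu(\s)\ge d>0\quad\Longrightarrow\quad F_u(\s/\e\T\s)\ge-\mu^2/d .
\end{equation}

We use the Sudakov--Fernique inequality in the following form \cite{Cha}: among two Gaussian processes with the same mean function, the one whose increments all have the larger variance has the larger expected supremum. We combine it with ${\rm Var}\,{\rm tr}(\Wb\Sb)=2\|\Sb\|_F^2/n$ for $\Sb\in\mathcal S^n$, and with the next lemma.

\begin{lemma}\label{mat}
If $\Ub,\Vb\in\R^{n\times k}$ have spectral norm at most $R$, then
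\[
\|\Vb\Vb\T-\Ub\Ub\T\|_F^2\le2R^2\|\Vb-\Ub\|_F^2+\|\Vb\T\Vb-\Ub\T\Ub\|_F^2 .
\]
\end{lemma}
\begin{proof}
With $\Sb=(\Vb+\Ub)/2$ and $\Db=\Vb-\Ub$, the two differences are $\Sb\Db\T+\Db\Sb\T$ and $\Sb\T\Db+\Db\T\Sb$. Their squared norms differ by $2\|\Sb\Db\T\|_F^2-2\|\Sb\T\Db\|_F^2\le2R^2\|\Db\|_F^2$.
\end{proof}

In particular, on the sphere $\|\s\|^2=n$ we may compare $H_\mu(\s)$ with $(\g-\mu\e)\T\s/n$ for a standard Gaussian vector $\g$. By Gaussian concentration, for all $\mu\in\R$ and $\eta>0$,
\begin{equation}\label{SF}
\max\{H_\mu(\s):\s\in\R^n_+,\ \|\s\|^2=n\}\le\psi(\mu)+\eta\qquad\text{w.o.p.}
\end{equation}

\subsection{Two variational problems}

Let $\mathcal M$ be the set of nonnegative square-integrable martingales $M_t=M_0+\int_0^t\sigma_s\,dB_s$ on $[0,1]$, and write $\Gamma(t):=\EE M_t^2$. For an integrable nondecreasing \emph{multiplier} $A:[0,1)\to\R$ define
\begin{gather*}
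\mathcal J_\mu(M,A):=-\mu M_0-\tfrac12A(0)M_0^2+\EE\int_0^1\Big(\sigma_t+\tfrac12A(t)(1-\sigma_t^2)\Big)dt,\\
\mathcal P_\mu(A):=\sup_{M\in\mathcal M}\mathcal J_\mu(M,A).
\end{gather*}
If $A$ is absolutely continuous on $[0,1]$, we always write $\gamma:=A'$. Integration by parts then gives
\begin{equation}\label{J2}
\mathcal J_\mu(M,A)=\EE[M_1(B_1-\mu)]+\tfrac12A(1)(1-\Gamma(1))+\tfrac12\int_0^1\gamma(t)(\Gamma(t)-t)\,dt .
\end{equation}
We use two classes of multipliers.
\begin{itemize}
\item $\mathcal C$: those that are nonnegative and convex.
\item $\mathcal R$: those that are positive and absolutely continuous on $[0,1]$, with $\gamma$ locally bounded on $[0,1)$.
\end{itemize}
Put
\[
\Po(\mu):=\inf_{A\in\mathcal C}\mathcal P_\mu(A),\qquad \Pa(\mu):=\inf_{A\in\mathcal R}\mathcal P_\mu(A).
\]
These are the analogues of the zero-temperature Parisi formula and of its extension in \cite{AMS}, written with martingales as in \cite{AMS,Mou}.

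Taking $M=0$ shows $\mathcal P_\mu(A)\ge\frac12\int A$. For a constant $a>0$, \eqref{J2} gives $\mathcal P_\mu(a)=\psi(\mu)^2/(2a)+a/2$, while $\mathcal P_\mu(0)=\infty$. Hence $\Po$ and $\Pa$ take values in $[0,\psi(\mu)]$. Since $\mathcal J$ is affine in $(\mu,A)$, both are convex and therefore continuous on $\R$.

The next lemma adapts the control representation of \cite{AC} and is proved in Appendix~A.

\begin{lemma}\label{pde}
For $A\in\mathcal R$ there is a continuous solution $\Phi=\Phi_A$ on $[0,1]\times\R$ of
\begin{equation}\label{parisi}
\Phi_t+\tfrac12\Phi_{xx}+\tfrac12\gamma\,\Phi_x^2=0
\end{equation}
with $\Phi(1,x)=x_+^2/(2A(1))$ and the following properties.
\begin{itemize}
\item[(i)] For $T<1$, all $x$-derivatives of order at least two are bounded and continuous on $[0,T]\times\R$. Moreover $0\le A\Phi_{xx}\le1$, $\Phi_{xxx}\ge0$, and
\[
x_+^2\le2A(t)\Phi(t,x)\le\EE(x+\sqrt{1-t}\,Z)_+^2\le x_+^2+1 .
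\]
\item[(ii)] For $t<t'$ and $M\in\mathcal M$,
\[
\Phi(t,x)\ge\EE\Big[\Phi\Big(t',x+B_{t'}-B_t+\int_t^{t'}\gamma M\Big)-\frac12\int_t^{t'}\gamma M^2\Big].
\]
\item[(iii)] Let $dX_t=\gamma\Phi_x(t,X_t)\,dt+dB_t$, started at any point and time, and let $\mathcal L:=\partial_t+\frac12\partial_{xx}+\gamma\Phi_x\partial_x$. Then
\[
\mathcal L\Phi_x=0,\qquad \mathcal L\Phi_{xx}=-\gamma\Phi_{xx}^2,\qquad \mathcal L\Phi_{xxx}=-3\gamma\Phi_{xx}\Phi_{xxx},
\]
and $A(t)\Phi_{xx}(t,X_t)\to\mathbf 1_{\{X_1>0\}}$ almost surely as $t\uparrow1$.
\item[(iv)] $\mathcal P_\mu(A)=\Phi(0,-\mu)+\frac12\int A$. The supremum is attained by $M_t=\Phi_x(t,X_t)$ with $X_0=-\mu$, for which $\sigma_t=\Phi_{xx}(t,X_t)$.
\end{itemize}
\end{lemma}

Let $\Sigma_j:=[0,j]\cap2^{-j}\mathbb Z$. Let $\mathcal M_0$ consist of those $M\in\mathcal M$ that are constant on some deterministic interval $[T,1]$, $T<1$, and for which $M_1$ takes values in some $\Sigma_j$.

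\begin{lemma}\label{comp}
Let $\mu_j\to\mu$, and let $A_j$ be convex multipliers with $\sup_j\int A_j<\infty$ and $\liminf A_j(0)\ge0$. Then a subsequence converges locally uniformly on $[0,1)$ to some $A\in\mathcal C$, and along it
\[
\mathcal P_\mu(A)\le\sup_{M\in\mathcal M_0}\liminf_j\mathcal J_{\mu_j}(M,A_j).
\]
\end{lemma}
\begin{proof}
Monotonicity and the integral bound make the $A_j$ locally uniformly bounded. Convexity then makes them locally equi-Lipschitz, which gives the subsequence. For $M\in\mathcal M_0$, Fatou's lemma yields $\mathcal J_\mu(M,A)\le\liminf\mathcal J_{\mu_j}(M,A_j)$. Finally, the supremum defining $\mathcal P_\mu(A)$ may be restricted to $\mathcal M_0$: stop $M$ at a time $T$ close to $1$, and approximate $M_T$ in $L^2$ by rounding.
\end{proof}

Consequently, the set $S(\mu)$ of minimizers of $\mathcal P_\mu$ over $\mathcal C$ is nonempty. It is convex, and if $\mu_j\to\mu$ and $A_j\in S(\mu_j)$, then a subsequence converges to an element of $S(\mu)$.

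\begin{lemma}\label{trunc}
If $\mu\ge0$ and $A\in S(\mu)$, then $\Po(\mu)\ge\Pa(\mu)+\frac38\int(A-2)_+$.
\end{lemma}
\begin{proof}
We have $A(0)\le2\psi(\mu)\le\sqrt2$. For small $\eta>0$, let $M$ be the optimal martingale for $\widehat A:=\min\{A+\eta,2\}\in\mathcal R$. By Lemma~\ref{pde}, $0\le\sigma_t\le\frac12$ wherever $A+\eta>2$. Thus
\[
\mathcal P_\mu(A)+\tfrac\eta2\ge\mathcal J_\mu(M,A+\eta)\ge\mathcal P_\mu(\widehat A)+\tfrac38\textstyle\int(A-2)_+ .
\]
Let $\eta\downarrow0$.
\end{proof}

\section{Bounds for the optimum and for algorithms}

\subsection{Role of convex multipliers}

\begin{proposition}\label{opt}
There are convex functions $P_j:\R\to\R$ with $\sup_jP_j(\mu)\ge\Po(\mu)$ for $\mu\ge0$ and the following property. If $P_j$ is differentiable at $\mu$, then $\ell:=-P_j'(\mu)>0$, and for each $\eta>0$ there is w.o.p.\ a vector $\s\in\R^n_+$ with
\[
\big|\|\s\|^2/n-1\big|\le\eta,\qquad|\ell(\s)-\ell|\le\eta,\qquad|H_\mu(\s)-P_j(\mu)|\le\eta .
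\]
\end{proposition}
\begin{proof}
Let $\Omega_\epsilon:=\{\s\in\Sigma_j^n:|\|\s\|^2/n-1|<\epsilon\}$ and $b>0$. We use Panchenko's Parisi formula with constrained self-overlap \cite[Theorem~2 and Lemma~2]{Pan}, with the factor $e^{-b\mu s}$ absorbed in the single-spin measure. It states that
\begin{equation}\label{pan}
\lim_{\epsilon\downarrow0}\liminf_{n\to\infty}\frac1{bn}\EE\log\sum_{\s\in\Omega_\epsilon}e^{bnH_\mu(\s)}
=\inf_{\lambda,\gamma}\Big[\Psi(0,0)-\lambda-\frac12\int_0^1t\gamma(t)\,dt\Big],
\end{equation}
and the same with $\limsup$. Here $\lambda\in\R$, the step function $\gamma:[0,1]\to[0,b]$ is nondecreasing, and $\Psi$ solves \eqref{parisi} with
\[
\Psi(1,x)=\frac1b\log\sum_{s\in\Sigma_j}e^{b(xs-\mu s+\lambda s^2)} .
\]
The normalized log-sum in \eqref{pan} is within $b^{-1}\log|\Sigma_j|$ of $\max_{\Omega_\epsilon}H_\mu$. Hence the two iterated limits of $\EE\max_{\Omega_\epsilon}H_\mu$ also agree, and they define a convex function $P_j(\mu)$.

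For $\Psi$, the inequality in Lemma~\ref{pde}(ii) follows from the same It\^o identity \eqref{ito}. If $M_1$ takes values in $\Sigma_j$, then $\Psi(1,x)\ge(x-\mu)M_1+\lambda M_1^2$. By \eqref{J2}, the bracket in \eqref{pan} is therefore at least $\mathcal J_\mu(M,A)$, where $A(t)=-2\lambda-\int_t^1\gamma$ is a convex multiplier. Taking $b$ large, we find convex multipliers $A_j$ such that
\[
\mathcal J_\mu(M,A_j)\le P_j(\mu)+1/j\quad\text{whenever $M_1$ takes values in $\Sigma_j$.}
\]
For $\mu\ge0$ the right-hand side is at most $2$, because $\EE\|\Wb\|_{\rm op}\to2$. The choice $M=0$ gives $\int A_j\le4$. The choice $M=j$ gives $-A_j(0)(j^2-1)\le4+2\mu j$. So Lemma~\ref{comp} applies and yields $\sup_jP_j(\mu)\ge\Po(\mu)$.

Now let $\s$ maximize $H_\mu$ over $\Omega_\epsilon$, and note that $H_{\mu\pm h}(\s)=H_\mu(\s)\mp h\ell(\s)$. The maxima at $\mu$ and $\mu\pm h$ concentrate around their means. Thus, for small $\epsilon$ and up to an arbitrarily small error, $-\ell(\s)$ lies w.o.p.\ between the left and right difference quotients of $P_j$ at $\mu$. Choosing first $h$ and then $\epsilon$ small proves the three estimates. Finally $\ell\ge1/j$, since $\e\T\s\ge\|\s\|^2/j$.
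\end{proof}

\subsection{Role of monotone multipliers}

The next proof follows the branching method of Huang and Sellke \cite{HS1,HS2}. The data are revealed gradually, and at each stage many conditionally independent continuations are compared. For a quadratic objective, one Gaussian comparison per stage suffices.

\begin{proposition}\label{alg}
Fix $\mu\in\R$ and $L,\eta>0$. Let $\s:\mathcal S^n\to\R^n_+$ have Lipschitz constant at most $L$ and satisfy $\EE\|\s(\Gb)\|^2=n$. Then w.o.p., uniformly over such maps,
\[
\big|\|\s(\Gb)\|^2/n-1\big|\le\eta\qquad\text{and}\qquad H_\mu(\s(\Gb))\le\Pa(\mu)+\eta .
\]
\end{proposition}
\begin{proof}
The first claim is Gaussian concentration. The event $\{\|\Wb\|_{\rm op}\le3,\ \|\s\|^2\le2n\}$ holds w.o.p., and on it $H_\mu(\s(\Gb))$ is an $O(n^{-1/2})$-Lipschitz function of $\Gb$. So this variable also concentrates around its mean. It suffices to prove $\EE H_\mu(\s(\Gb))\le\mathcal P_\mu(A)+o(1)$ for each fixed $A\in\mathcal R$.

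\emph{Step 1: a potential.} For $b\ge0$ let $\Lambda(t,b):=\inf_h[\Phi(t,h)-hb]$. By Lemma~\ref{pde}(i) and convexity, the functions
\begin{equation}\label{bdd}
\Lambda(t,b)+\tfrac12A(t)b^2\qquad\text{and}\qquad\Phi_x(t,x)-x_+/A(t)
\end{equation}
are bounded. Also $\Lambda(1,b)=-\frac12A(1)b^2$ and $\Lambda(0,b)\le\Phi(0,-\mu)+\mu b$.

Let $(\Wb_p)_{0\le p\le1}$ be a symmetric matrix Brownian motion with $\Wb_1=\Wb$. Put
\[
\x(p):=\EE[\s(\Gb)\mid\Wb_p],\qquad q(p):=\EE\|\x(p)\|^2/n,\qquad t(p):=p\,q(p).
\]
Then $t(p)$ increases continuously from $0$ to $1$, and $t(p)\le q(p)$. Define
\[
\mathcal E(p):=\frac1{2n}\EE\,\x(p)\T\Wb_p\x(p)+\frac1n\EE\sum_i\Lambda(t(p),x_i(p)).
\]
Let $p<p'$ correspond to fixed times $t<t'$. Write $q=q(p)$, $q'=q(p')$ and $\alpha=A(t')-A(t)$. We claim that
\begin{equation}\label{step}
\mathcal E(p')-\mathcal E(p)+\tfrac12\alpha q\le o(1).
\end{equation}
Sum \eqref{step} over a partition of the time interval, use $q\ge t$, and then refine the partition. This gives
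\[
\EE H_\mu(\s(\Gb))\le\Phi(0,-\mu)+\tfrac12A(1)-\tfrac12\int_0^1t\gamma(t)\,dt+o(1)=\mathcal P_\mu(A)+o(1),
\]
as required. It remains to prove \eqref{step}.

\emph{Step 2: branching.} Given $\epsilon>0$, choose $h_0<0$ with $\Phi(t,h_0)\le\epsilon$. Let $h(b)$ be the smallest minimizer of $\Phi(t,h)-hb$ over $h\ge h_0$. Then $\Phi(t,h(b))-h(b)b\le\Lambda(t,b)+\epsilon$. Put $\xi(b):=h(b)+\alpha b$. By \eqref{bdd}, $\xi(b)-A(t')b$ is bounded.

Given $\Wb_p$, take $k$ independent copies $\Db_j$ of $\Wb_{p'}-\Wb_p$. Write $\x=\x(p)$, let $\x+\vv_j$ be the corresponding copies of $\x(p')$, and set $\Vb=(\vv_1,\dots,\vv_k)$. Since $\EE[\vv_j\mid\Wb_p]=\mathbf 0$, the left-hand side of \eqref{step} equals $\EE[Y(\x,\Vb)+R(\x,\Vb)]$, where
\begin{align*}
Y(\x,\Vb)&:=\frac1{2nk}\sum_j\big[\vv_j\T\Wb_p\vv_j+(\x+\vv_j)\T\Db_j(\x+\vv_j)\big],\\
R(\x,\Vb)&:=\frac1{nk}\sum_{i,j}\big[\Lambda(t',x_i+v_{ji})-\Lambda(t,x_i)+\tfrac12\alpha x_i^2+\xi(x_i)v_{ji}\big].
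\end{align*}
The vectors $\x,\vv_j$ are $O(L)$-Lipschitz functions of standard Gaussians. By the Poincar\'e inequality, their inner products have variance $O(n)$. Also $\EE\Vb\T\Vb=n(q'-q)\Ib$. Put $\eta_n=n^{-1/4}$. With probability $1-o(1)$, the pair $(\x,\Vb)$ then lies in the deterministic set $\mathcal T$ defined by
\begin{gather*}
\x\ge\mathbf 0,\qquad\x+\vv_j\ge\mathbf 0,\qquad\|\x\|^2\le2n,\\
\|\Vb\|_{\rm op}^2\le n(q'-q+\eta_n),\qquad\|\x+\vv_j\|^2\le n(q'+\eta_n).
\end{gather*}
Both $Y+R$ at the random pair and $\sup_{\mathcal T}(Y+R)$ have bounded second moments. So the left-hand side of \eqref{step} is at most $\EE\sup_{\mathcal T}(Y+R)+o(1)$.

\emph{Step 3: comparison.} Let $a^2=p(q'-q+\eta_n)$ and $\hat a^2=(p'-p)(q'+\eta_n)$, so that $a^2+\hat a^2=t'-t+o(1)$. By Lemma~\ref{mat}, the increment variances of $Y$ on $\mathcal T$ are at most those of
\[
\frac1{nk}\sum_j\big[a\,\g_j\T\vv_j+\hat a\,\hat\g_j\T(\x+\vv_j)\big]+Y'.
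\]
Here $\g_j,\hat\g_j$ are independent standard Gaussian vectors. The process $Y'$ is $n^{-3/2}$ times a linear form in the entries of $\Vb\T\Vb$ and the numbers $\|\x+\vv_j\|^2$, with further independent standard Gaussian coefficients. We have $\EE\sup_{\mathcal T}Y'=o(1)$, and the term $\hat a\sum_j\hat\g_j\T\x/(nk)$ has expected supremum $O(k^{-1/2})$.

Apply the Sudakov--Fernique inequality, and then use $\Lambda(t',b')+b'h\le\Phi(t',h)$ in each coordinate. We obtain
\[
\EE\sup_{\mathcal T}(Y+R)\le\EE\sup_{b\ge0}\frac1k\sum_j\chi(b,\zeta_j)+O(k^{-1/2})+o(1),
\]
where the $\zeta_j$ are independent $\mathcal N(0,a^2+\hat a^2)$ variables and
\[
\chi(b,\zeta):=\Phi(t',\xi(b)+\zeta)-b(\xi(b)+\zeta)-\Lambda(t,b)+\tfrac12\alpha b^2 .
\]
By \eqref{bdd}, $|\partial_\zeta\chi|\le K(1+|\zeta|)$ with $K$ independent of $b$. Lemma~\ref{pde}(ii) with $M\equiv b$ gives, uniformly in $b$,
\[
\EE\chi(b,\zeta_1)\le\Phi(t,h(b))-h(b)b-\Lambda(t,b)+o(1)\le\epsilon+o(1).
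\]
Let $G_k$ and $G$ be the empirical and the true distribution function of the $\zeta_j$. Integration by parts gives
\[
\EE\sup_b\Big|\frac1k\sum_j\chi(b,\zeta_j)-\EE\chi(b,\zeta_1)\Big|\le K\int(1+|z|)\,\EE|G_k(z)-G(z)|\,dz=O(k^{-1/2}).
\]
Letting $n\to\infty$, then $k\to\infty$, and then $\epsilon\downarrow0$ proves \eqref{step}.
\end{proof}

\section{Positive gap between the two variational problems}

Put
\[
r:=e^{\pi/2},\qquad\rho:=\frac1{2r-1}=0.115996\ldots
\]
We show that a multiplier which is optimal for both problems cannot satisfy $A(1)=rA(0)$. If the two values agreed for all $\mu$, this ratio would have to occur as $\mu$ increases from $0$.

\subsection{A Gaussian inequality}

In the next lemma, functions inside expectations are evaluated at $Z$.

\begin{lemma}\label{gauss}
Let $y:\R\to[0,1]$ have a bounded continuous derivative, let $f(z)=\int_{-\infty}^zy$ be finite, and let $k\ge0$. If
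\[
y'\ge k\,y(1-y)\qquad\text{and}\qquad\EE f^2=\EE y^2=\rho\,\EE y>0,
\]
then $\EE(y')^2>2k^2\,\EE y^3$.
\end{lemma}
\begin{proof}
Write $\langle g\rangle:=\EE[y^2g]/\EE y^2$, so that $\langle\rho/y\rangle=1$. Put
\[
q:=\frac{(\EE y)^2}{\EE y^2},\qquad\tau(y):=\Big(1-\frac1{4y^2}\Big)_+,\qquad T:=\langle\tau(y)\rangle .
\]
Then $\EE y^2=\rho^2q$. Also $q\le\frac12$, because $\EE y=\EE[Zf]\le\EE[Z_+f]\le(\frac12\EE f^2)^{1/2}$.

\emph{Step 1: two bounds on $q$.} Assume for now that $0<k^2\le\frac32$, and put $x:=k^{-2}\ge\frac23$. Let $f_j$ be the coefficients of $f$ in the orthonormal Hermite basis. Since $\EE f^2=\EE(f')^2$,
\[
(\EE f)^2=\sum_{j\ge2}(j-1)f_j^2\ge\frac12\sum_{j\ge2}jf_j^2=\frac{1-q}2\,\EE y^2 .
\]
The function $(1-y)e^{kf}$ is nonincreasing, so $y\ge1-e^{-kf}\ge kf-k^2f^2/2$. Hence $k\,\EE f\le(1+\rho k^2/2)\,\EE y$. Together these give
\[
1/q\le1+2\rho+2x+\rho^2/(2x)\le1.243+2x .
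\]
Bounding $\log(1.243+2x)$ by its tangent at $x=0.7$, we get
\begin{equation}\label{q1}
\log(1/q)\le0.443+0.757x .
\end{equation}

For the opposite bound let $h:=(\log3)/k$. The differential inequality gives $y(z+h)\ge3y(z)/(1+2y(z))$. Moreover, for all $y\ge0$,
\[
\min\Big\{\frac{3y}{1+2y},\frac12\Big\}\ge2.92\,y-4.27\,y^2,
\]
since $2.92^2<2\cdot4.27$ and $(2.92-4.27y)(1+2y)\le2.92+1.57^2/34.16<3$. By the Cauchy--Schwarz inequality, $\EE g(Z+h)\le e^{h^2/2}(\EE g^2)^{1/2}$. For $g=\min\{y,\frac12\}$ we have $\EE g^2=(1-T)\,\EE y^2$, and therefore
\[
(2.92-4.27\rho)^2\,q\le e^{h^2}(1-T).
\]
As $2.92-4.27\rho>2.424>e^{0.885}$ and $(\log3)^2<1.207$, it follows that
\begin{equation}\label{q2}
\log(1/q)\ge1.77-1.207x+T .
\end{equation}
From \eqref{q1} and \eqref{q2},
\begin{equation}\label{Tb}
0\le T\le1.964x-1.327 .
\end{equation}
This is false at $x=\frac23$. The hypotheses persist when $k$ is decreased, so necessarily $k^2<\frac32$. Thus \eqref{q2} and \eqref{Tb} hold whenever $k>0$.

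\emph{Step 2: three pointwise inequalities.} For $0<y\le1$ let
\[
\varphi(y):=\log(y/\rho)+b(\rho/y-1)-\lambda y+\omega\,\tau(y).
\]
For each row of the following table, $\varphi\ge-\alpha$ on $(0,1]$.
\begin{center}
\begin{tabular}{cccccccc}
\toprule
$\lambda$&$b$&$\omega$&$\alpha$&$y_*$&$\varphi(y_*)$&$\varphi(\frac12)$&$\varphi(1)$\\
\midrule
$2$&$0.52$&$0$&$0.31$&$0.0702$&$-0.3034$&$\phantom{-}0.0617$&$-0.3055$\\
$2.2$&$0.67$&$0.5$&$0.265$&$0.0995$&$-0.2612$&$-0.1535$&$-0.2631$\\
$3$&$0.47$&$1.14$&$0.41$&$0.0687$&$-0.4063$&$-0.3999$&$-0.4063$\\
\bottomrule
\end{tabular}
\end{center}
Indeed, on $(0,\frac12)$ we have $y^2\varphi'(y)=y-b\rho-\lambda y^2$. So the minimum over $(0,\frac12]$ is attained at $y_*=(1-\sqrt{1-4\lambda b\rho})/(2\lambda)$ or at $\frac12$. On $[\frac12,1]$ the function $\varphi$ is concave. The table lists the three candidate values, rounded to four decimals.

\emph{Step 3: conclusion.} Suppose that $\EE(y')^2\le2k^2\EE y^3$. The logarithmic Sobolev inequality \cite{Gro} states that $\EE(y')^2\ge\frac12\EE[y^2\log(y^2/\EE y^2)]$. Hence
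\[
2k^2\langle y\rangle\ge\langle\log(y/\rho)\rangle+\tfrac12\log(1/q).
\]
Take a row, or a convex combination of rows, with $\lambda\ge2k^2$. Using $\langle\varphi\rangle\ge-\alpha$ and $\langle\rho/y\rangle=1$, we obtain
\begin{equation}\label{fin}
\tfrac12\log(1/q)\le\alpha+\omega T .
\end{equation}

If $2k^2\le2$, the first row contradicts $\frac12\log(1/q)\ge\frac12\log2>0.34$.

If $2<2k^2\le2.2$, then $x<1$, and \eqref{q2} gives $\frac12\log(1/q)>0.28+T/2$. This contradicts the second row.

If $2.2<2k^2<3$, combine the second and third rows with weights $1-w$ and $w$, where $w=2.5/x-2.75\in(0,1)$. Then $\lambda=2k^2$, and \eqref{q2}, \eqref{Tb}, \eqref{fin} give
\[
0.885-0.6035x\le0.265+0.145w+0.64w\,(1.964x-1.327).
\]
Substituting $w$, this reads $2.85314\,x+1.7607/x\le4.45917$. But the left-hand side is at least $2\sqrt{2.85\cdot1.76}>4.47$.
\end{proof}

\subsection{Convex multipliers force a steep profile}

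The next lemma explains the constant $e^{\pi/2}$. Maximum principles for derivatives of the Parisi equation are also central in \cite{Lop1,Lop2}, where they serve to exclude gaps.

\begin{lemma}\label{steep}
Let $A\in\mathcal R$ and $t_0<1$. Suppose that $A(1)=rA(t_0)$ and $\gamma\ge m\ge0$ on $(t_0,1)$. Then $y:=A\Phi_{xx}$ satisfies
\[
y_x(t_0,\cdot)\ge\sqrt{m/A(t_0)}\;y(t_0,\cdot)\,(1-y(t_0,\cdot)).
\]
\end{lemma}
\begin{proof}
Since $y_x\ge0$, we may assume $m>0$. Put $\kappa:=\gamma/A$ and $g:=y(1-y)$. By Lemma~\ref{pde}(iii),
\[
\mathcal Ly=\kappa g,\qquad\mathcal Ly_x=\kappa(1-3y)y_x,\qquad\mathcal Lg=\kappa(1-2y)g-y_x^2 .
\]
For small $\epsilon>0$ define on $[t_0,1]$
\[
w(t):=\cot\Big(\frac12\log\frac{A(1)}{A(t)}+\epsilon\Big),\qquad k(t):=\sqrt{\frac{m\,w(t)}{A(t)}}\,.
\]
Then $w'=\frac12\kappa(1+w^2)$. Since $\kappa\ge m/A$,
\[
(k^2)'=\frac{m\kappa}{2A}(w-1)^2\ge\frac12\Big(k^2-\frac mA\Big)^2\ge\frac12(k^2-\kappa)_+^2 .
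\]
Thus $k'/k\ge(k^2-\kappa)_+^2/(4k^2)\ge k^2g-\kappa y$. For $Q:=y_x-kg$ we find
\[
\mathcal LQ=VQ-kg\,\big(k'/k+\kappa y-k^2g\big)\le VQ,
\]
where $V:=\kappa(1-3y)+k(y_x+kg)\ge-2\kappa$.

Start $X$ at $(t_0,x)$. Then $\exp(-\int_{t_0}^tV)\,Q(t,X_t)$ is a supermartingale on $[t_0,T]$ for every $T<1$. The exponential is at most $r^2$, and $Q\ge-kg$. Hence
\[
Q(t_0,x)\ge-r^2\,k(T)\,\EE g(T,X_T).
\]
As $T\uparrow1$, $k(T)$ stays bounded and $\EE g(T,X_T)\to0$ by Lemma~\ref{pde}(iii). So $Q(t_0,\cdot)\ge0$. Finally, $w(t_0)\to\cot(\pi/4)=1$ as $\epsilon\downarrow0$.
\end{proof}

\subsection{A forbidden ratio; strict inequality}

The optimality conditions in the next proof are of the kind used in \cite{AMS,Sel}.

\begin{proposition}\label{ratio}
Suppose that $A\in\mathcal R$ is convex and minimizes $\mathcal P_\mu$ over $\mathcal R$. Then:
\begin{itemize}
\item[(i)] $\PP[Z>\mu]\le A(1)^2$;
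\item[(ii)] $\Phi_{xx}(0,-\mu)\le2A(1)-A(0)$, with equality if $A$ is not constant;
\item[(iii)] $A(1)\ne rA(0)$.
\end{itemize}
\end{proposition}
\begin{proof}
Let $X,M,\sigma$ be as in Lemma~\ref{pde}(iv), and put $\sigma_1:=\mathbf 1_{\{X_1>0\}}/A(1)$. Then $\Gamma'(t)=\EE\sigma_t^2$ is continuous on $[0,1]$.

Since $A\ge A(0)>0$, the functional $\mathcal J_\mu(\cdot,A)$ is strongly concave in $M_1\in L^2$. So perturbing $A$ to $A+\epsilon\zeta\in\mathcal R$ changes $\mathcal P_\mu$ by $\mathcal J_\mu(M,A+\epsilon\zeta)-\mathcal J_\mu(M,A)+O(\epsilon^2)$. By \eqref{J2} and minimality,
\[
\zeta(1)(1-\Gamma(1))+\int_0^1\zeta'(t)(\Gamma(t)-t)\,dt\ge0 .
\]
Take $\zeta=\pm1$, then $\zeta$ smooth and nondecreasing, and then $\zeta=-A$. This gives
\begin{equation}\label{kkt}
\Gamma(1)=1,\qquad\Gamma(t)\ge t\ \text{ for all }t,\qquad\int_0^1\gamma(t)(\Gamma(t)-t)\,dt=0 .
\end{equation}
In particular $\Gamma'(1)\le1$, which means $\PP[X_1>0]\le A(1)^2$. Since $X_1\ge B_1-\mu$, this proves (i). It also gives $\EE\sigma_1\le A(1)$. By Lemma~\ref{pde}(iii),
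\begin{equation}\label{mean}
\EE\sigma_t=\EE\sigma_1+\int_t^1\gamma(s)\,\EE\sigma_s^2\,ds .
\end{equation}
For constant $A$ this proves (ii), and (iii) is trivial.

Now let $A$ be nonconstant, and let $t_0<1$ be the last time with $A(t_0)=A(0)$. By convexity, $\gamma>0$ and $\gamma\ge m:=\gamma(t_0+)$ on $(t_0,1)$. Hence \eqref{kkt} forces
\begin{equation}\label{flat}
\Gamma(t)=t\quad\text{and}\quad\EE\sigma_t^2=1\qquad\text{for }t_0\le t\le1 .
\end{equation}
We have $t_0>0$, because $M_0=\EE(X_1)_+/A(1)>0$. Now $\EE\sigma_1=A(1)$, and \eqref{mean} gives $\EE\sigma_t=2A(1)-A(t)$ for all $t$. This proves (ii).

By It\^o's formula, $\frac d{dt}\EE\sigma_t^2=\EE[\Phi_{xxx}^2-2\gamma\Phi_{xx}^3]$, with the derivatives evaluated at $(t,X_t)$. This vanishes for almost every $t\in(t_0,1)$ by \eqref{flat}. Letting $t\downarrow t_0$,
\begin{equation}\label{third}
\EE\,\Phi_{xxx}(t_0,X_{t_0})^2=2m\,\EE\,\Phi_{xx}(t_0,X_{t_0})^3 .
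\end{equation}
Since $\gamma=0$ before $t_0$, the variable $X_{t_0}$ is distributed as $\sqrt{t_0}\,Z-\mu$.

Suppose that $A(1)=rA(0)$. Put $k^2:=mt_0/A(0)$ and
\[
f(z):=\frac{A(0)}{\sqrt{t_0}}\,\Phi_x(t_0,\sqrt{t_0}\,z-\mu),\qquad y:=f'.
\]
By Lemma~\ref{pde}(i), $0\le y\le1$ and $f(-\infty)=0$. By \eqref{flat}, $\EE f^2=\EE y^2=A(0)^2$. Also
\[
\EE y=A(0)\,(2A(1)-A(0))=A(0)^2/\rho .
\]
Lemma~\ref{steep} gives $y'\ge ky(1-y)$. But \eqref{third} says that $\EE(y')^2=2k^2\EE y^3$, which contradicts Lemma~\ref{gauss}.
\end{proof}

\begin{theorem}\label{gap}
There is a $\mu>0$ with $\Pa(\mu)<\Po(\mu)$.
\end{theorem}
\begin{proof}
First consider $\mu=0$. The martingale with $M_1=\sqrt2\,(B_1)_+$ has $\Gamma(1)=1$ and $\sigma_t=\sqrt2\,\PP[B_1>0\mid B_t]$. So $\Gamma'\le1$ and $\Gamma(t)\ge t$. By \eqref{J2}, $\Pa(0)\ge1/\sqrt2=\mathcal P_0(1/\sqrt2)$. With Lemma~\ref{trunc}, this shows that $\Pa(0)=\Po(0)$ and that the constant $1/\sqrt2$ belongs to $S(0)$.

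Suppose that the theorem is false. By Lemma~\ref{trunc}, $\Pa=\Po$ on $[0,\infty)$, and every $A\in S(\mu)$ with $\mu\ge0$ satisfies $A\le2$. Such an $A$ extends continuously to $[0,1]$. If $A(0)>0$, it lies in $\mathcal R$ and Proposition~\ref{ratio} applies. If $A(0)=0$, then $A(1)>0$ because $\mathcal P_\mu(0)=\infty$. So the linear functional $A(1)-rA(0)$ has no zero on the convex set $S(\mu)$, and it has constant sign there. Let $I$ be the set of $\mu\ge0$ for which this sign is negative. We have seen that $0\in I$.

Let $\mu_j\to\mu$ in $[0,\infty)$ and $A_j\in S(\mu_j)$. Pass to a subsequence with $A_j\to A\in S(\mu)$ locally uniformly on $[0,1)$, and hence in $L^1$.

If all $\mu_j$ lie in $I$, then $A(t)\le rA(0)$ for all $t<1$, so $\mu\in I$. Thus $I$ is closed.

Conversely, let $\mu\in I$, so that $A(0)>0$. For large $j$, the optimal martingales for $A_j$ and $A$ in Lemma~\ref{pde}(iv) have uniformly bounded $\sigma$, and $M_0$ is bounded locally uniformly in the starting point. Inserting each of them into the other problem shows that $\Phi_{A_j}(0,\cdot)\to\Phi_A(0,\cdot)$. These functions and their first derivatives are convex and smooth, so the second derivatives converge locally uniformly as well. If $A_j$ is constant, then $\mu_j\in I$. Along the nonconstant $A_j$, Proposition~\ref{ratio}(ii) gives
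\[
\limsup_jA_j(1)\le A(1)<rA(0)=\lim_jrA_j(0).
\]
So $\mu_j\in I$ for large $j$, and $I$ is open in $[0,\infty)$.

Hence $I=[0,\infty)$. For every $\mu>0$ and $A\in S(\mu)$ we have $A(0)\le\int A\le2\psi(\mu)$. Proposition~\ref{ratio}(i) and \eqref{tail} now give
\[
\PP[Z>\mu]\le A(1)^2\le4r^2\psi(\mu)^2\le\frac{8r^2}{\mu^2}\,\PP[Z>\mu],
\]
which is false for large $\mu$.
\end{proof}

\section{Easy and hard radii for the DRStQP}

\begin{theorem}\label{main}
Consider \eqref{DR} with GOE samples and radius $\theta=u\beta\sqrt{n/N}$.
\begin{itemize}
\item[(a)] \emph{Intermediate radii are hard.} There are a nonempty open interval $U\subset(0,\sqrt2)$ and a constant $\delta>0$ with the following property. For every $L$ there are $c>0$ and $n_0$ such that, for all $u\in U$, all $n\ge n_0$ and every $L$-Lipschitz algorithm $\mathcal A$,
\[
\PP\big[\mathcal A(\Gb)\text{ is $\delta$-optimal}\big]\le e^{-cn}.
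\]
\item[(b)] \emph{Small and large radii are easy.} For every $\varepsilon>0$ there is a $u_0>0$ with the following property. For each $u\in(0,u_0)\cup(\sqrt2,\infty)$, some $L$-Lipschitz algorithm, with $L$ independent of $n$, returns an $\varepsilon$-optimal point using $O(n^2)$ arithmetic operations, with probability tending to one.
\end{itemize}
\end{theorem}
\begin{proof}
(a) By Theorem~\ref{gap} and Proposition~\ref{opt}, there are $j$ and $\mu>0$ with $P_j(\mu)>\Pa(\mu)$. Both functions are convex, so after moving $\mu$ slightly we may assume that $P_j$ is differentiable at $\mu$. Put
\[
\ell:=-P_j'(\mu)>0,\qquad u_*:=2P_j(\mu)+\mu\ell>0 .
\]
The vectors of Proposition~\ref{opt} have $H_0(\s)$ arbitrarily close to $P_j(\mu)+\mu\ell$. By \eqref{SF}, this number is at most $\psi(0)=1/\sqrt2$. Hence $u_*<\sqrt2$.

Fix $\eta>0$. By \eqref{hom} and Proposition~\ref{opt}, w.o.p.
\begin{equation}\label{up}
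F_u^*\le\frac{u-2P_j(\mu)-2\mu\ell}{\ell^2}+\eta\qquad\text{for all }u\in(0,\sqrt2).
\end{equation}
Given an $L$-Lipschitz algorithm, put $\s:=\sqrt n\,\mathcal A/(\EE\|\mathcal A(\Gb)\|^2)^{1/2}$. Since $\|\x\|^2\ge1/n$ on $\Delta$, this map has Lipschitz constant at most $L$. Proposition~\ref{alg} and \eqref{low} show that w.o.p.
\begin{equation}\label{down}
F_u(\mathcal A(\Gb))\ge-\frac{\mu^2}{u-2\Pa(\mu)}-\eta\qquad\text{whenever }|u-u_*|\le\mu\ell/2 .
\end{equation}

At $u=u_*$ and $\eta=0$, the right-hand side of \eqref{up} equals $-\mu/\ell$. That of \eqref{down} is strictly larger, because $u_*-2\Pa(\mu)>\mu\ell$. For small $\eta$, the difference therefore exceeds a positive constant on a small interval $U$ around $u_*$. Neither this constant nor $U$ depends on $L$. Finally, apply \eqref{low} and \eqref{SF} with a parameter $\mu'$ such that $2\psi(\mu')<\inf U$. Together with \eqref{up}, this shows that $|F_u^*|$ is bounded on $U$ w.o.p. So the additive gap is also a relative gap.

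(b) \emph{Small $u$.} Define $\mu$ by $\PP[Z>\mu]=u^2$, so that $\mu\to\infty$ as $u\downarrow0$. By \eqref{tail}, \eqref{low} and \eqref{SF},
\[
F_u^*\ge-\frac{\mu^2}{u\,(1-2\sqrt2/\mu)}-o(1)
\]
in probability. Let $f(z):=(z-\mu)_+/\EE(Z-\mu)_+$. Then $\EE[Zf(Z)]\ge\mu$. By Mills' ratio, $u^2\,\EE f(Z)^2\to2$ as $u\downarrow0$. Put
\[
s_1:=\mu\sqrt n/u,\qquad s_i:=f(-G_{1i})\quad(i\ge2).
\]
By the law of large numbers, $\ell(\s)\to1$ and $\|\s\|^2/n\to\mu^2/u^2+\EE f(Z)^2$. Also $\s\T\Wb\s/n\to2(\mu/u)\,\EE[Zf(Z)]$, because $\s$ is independent of $G_{11}$ and of the entries outside the first row and column. For small $u$ this gives
\[
F_u(\s/\e\T\s)\le-(\mu^2-3)/u+o(1).
\]
The ratio of the two bounds tends to one as $u\downarrow0$.

\emph{Large $u$.} We use the iteration of Bolthausen \cite{Bol}, which was applied to the nonnegative orthant in \cite{MR}. For $\mu<0$ let $f(z):=(z-\mu)_+/\psi(\mu)$, so that $\EE f(Z)^2=1$. Since $\psi(\mu)^2=\PP[Z>\mu]-\mu\,\EE(Z-\mu)_+$, we have $\EE f'(Z)^2<1$. Start from $\s^{-1}=\mathbf 0$ and $\s^0=\e$, and iterate
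\[
\z^{k+1}=\Wb\s^k-\EE[f'(Z)]\,\s^{k-1},\qquad\s^{k+1}=f(\z^{k+1}).
\]
By state evolution \cite{Bol,BM}, the empirical law of the pairs $(z^k_i,z^{k+1}_i)$ converges, with second moments, to that of two standard normals $Z,Z'$. Their correlation $q_k$ obeys $q_{k+1}=\EE[f(Z)f(Z')]$. This recursion fixes $1$ and has slope between $0$ and $\EE f'(Z)^2<1$, so $q_k\to1$. As $n\to\infty$ and then $k\to\infty$, we therefore get
\[
\|\s^k\|^2/n\to1,\qquad\ell(\s^k)\to\ell_\mu:=\EE f(Z)=-\psi'(\mu),
\]
and $H_\mu(\s^k)\to\EE[(Z-\mu)f(Z)]=\psi(\mu)$.

Let $g(\ell):=\inf_{\mu\le0}[\psi(\mu)+\mu\ell]$, which is continuous on $[\pi^{-1/2},1]$. As $\psi$ is convex, $g(\ell_\mu)=\psi(\mu)+\mu\ell_\mu$. The numbers $\ell_\mu$ cover $(\pi^{-1/2},1)$. By \eqref{hom}, the iteration thus gets arbitrarily close to
\[
v:=\min_{\pi^{-1/2}\le\ell\le1}\frac{u-2g(\ell)}{\ell^2}\ \ge\ u-\sqrt2\ >\ 0 .
\]

Conversely, let $\s\in\R^n_+$ with $\|\s\|^2=n$. If $\ell(\s)\ge\pi^{-1/2}$, then \eqref{hom} and \eqref{SF} give $F_u(\s/\e\T\s)\ge v-o(1)$, since finitely many $\mu$ approximate $g$ uniformly. If $\ell(\s)<\pi^{-1/2}$, then \eqref{SF} with $\mu=0$ gives the lower bound $\pi(u-\sqrt2)-o(1)\ge v-o(1)$. Hence $F_u^*\ge v-o(1)$.

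In both constructions, $\Gb\mapsto\s/\e\T\s$ is $O(1/n)$-Lipschitz on the event that $\|\Wb\|_{\rm op}\le3$ and $\ell(\s)\ge\frac12$. This event has probability tending to one, and the map extends from it to a Lipschitz algorithm.
\end{proof}

\begin{remark}
By \cite[Corollary~3.6]{BVLZ}, the robust StQP over a Frobenius ball and the chance-constrained StQP have the same deterministic form as \eqref{DR}. Theorem~\ref{main} therefore applies to them when the nominal matrix is a multiple of a GOE matrix.
\end{remark}

\begin{remark}
In our model the true mean of the data is zero. So the optimal robust value bounds the out-of-sample cost exactly when $F_u^*\ge0$. By \eqref{SF} and the matching lower bound in \cite{MR}, this holds with high probability for $u>\sqrt2$ and fails for $u<\sqrt2$. The hard radii thus lie below the threshold for an out-of-sample guarantee. All radii above that threshold are easy, including the nonconvex range $\sqrt2<u<2$.
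\end{remark}

\section{Conclusion}

For GOE data and Lipschitz algorithms, the Wasserstein radius takes the StQP from easy to hard and back to easy. This is a high-dimensional counterpart of the runtime peak observed in \cite{BVLZ}. The lower bound does not cover all polynomial-time algorithms, and it is not a statement about branch-and-bound solvers on the small instances used there. The proof shows that a hard interval exists but does not locate its endpoints. Finding them, and deciding whether the hard radii form a single interval, remain open.

\appendix
\section{Regularity of the Parisi equation}

\begin{proof}[Proof of Lemma~\ref{pde}]
\emph{Step functions.} First let $\gamma$ be a step function that vanishes near $1$. Near $t=1$ put $\Phi=\EE(x+\sqrt{1-t}\,Z)_+^2/(2A(1))$, which satisfies (i). Continue backwards by the heat flow where $\gamma=0$. On an interval $[t,t']$ where $\gamma=m>0$, use the Cole--Hopf formula
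\[
\Phi(t,x)=\tfrac1m\log\EE\exp\big(m\Phi(t',x+\sqrt\tau Z)\big),\qquad\tau=t'-t .
\]
The expectation is finite because $m\tau<A(t')$.

We have $m\Phi_{xx}(t,x)=v/\tau^2-1/\tau$, where $v$ is the variance of the tilted law of $x+\sqrt\tau Z$. The negative log-density of this law has second derivative between $1/\tau-m/A(t')$ and $1/\tau$. The Cram\'er--Rao and Brascamp--Lieb inequalities give $\tau\le v\le\tau A(t')/A(t)$, that is, $0\le A\Phi_{xx}\le1$. Higher derivatives are sums of joint cumulants of derivatives of $\Phi(t',\cdot)$ under this uniformly log-concave law, so they are bounded. Differentiating \eqref{parisi} gives the three identities in (iii). The last of them and the Feynman--Kac formula give $\Phi_{xxx}\ge0$.

\emph{Control representation.} For a square-integrable martingale $M$, put $Y_s=x+B_s-B_t+\int_t^s\gamma M$. It\^o's formula gives
\begin{equation}\label{ito}
\Phi(t,x)=\EE\Big[\Phi(t',Y_{t'})-\frac12\int_t^{t'}\gamma M_s^2\,ds+\frac12\int_t^{t'}\gamma\,(M_s-\Phi_x(s,Y_s))^2\,ds\Big],
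\end{equation}
which implies (ii). Take $t'=1$ and use $\Phi(1,Y_1)\ge M_1Y_1-\frac12A(1)M_1^2$ for $M_1\ge0$. Integration by parts yields
\begin{equation}\label{rep}
\Phi(t,x)=\max_M\ \EE\Big[xM_t-\tfrac12A(t)M_t^2+\int_t^1\big(\sigma_s-\tfrac12A(s)\sigma_s^2\big)ds\Big],
\end{equation}
where $M$ ranges over the nonnegative square-integrable martingales on $[t,1]$. Indeed, equality holds for $M_s=\Phi_x(s,X_s)$, which is a martingale with terminal value $(X_1)_+/A(1)$. This proves (iv). Constant $M$ in \eqref{rep} gives the lower bound on $\Phi$ in (i). Replacing $A(s)$ by $A(t)$ gives the upper bound.

\emph{General $A$.} Approximate $\gamma$ in $L^1$ by step functions as above, uniformly bounded on each $[0,T]$ with $T<1$, and keep $A(0)$ fixed. Use spatial coordinates centered on a solution of $\dot x=\gamma\Phi_x(t,x)$. In these coordinates, $\mathcal L\Phi_{xx}=-\gamma\Phi_{xx}^2$ is a heat equation with bounded source and with drift at most $\gamma|x|/A(0)$. Interior $W^{2,1}_p$ estimates, applied to this equation and successively to its $x$-derivatives, give H\"older bounds for all $x$-derivatives of $\Phi_{xx}$ on $[0,T]\times\R$. These bounds are uniform along the approximation.

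A subsequential limit satisfies (i), and it solves \eqref{parisi} and the identities in (iii) in integrated form in time. The two-sided bound in (i) gives continuity at $t=1$. The derivations of \eqref{ito} and \eqref{rep} then apply unchanged.

\emph{Terminal behavior.} Both $\Phi(t,\cdot)$ and $\Phi_x(t,\cdot)$ are convex. Hence $A(t)\Phi_{xx}(t,x)\to\mathbf 1_{\{x>0\}}$ as $t\uparrow1$, locally uniformly in $x\ne0$. It remains to see that $\PP[X_1=0]=0$. Write the driving Brownian motion as a bridge plus an independent linear part, and condition on the bridge. Since the drift is nondecreasing in $x$, the variable $X_1$ is a strictly increasing function of the Gaussian endpoint. So it has no atoms.
\end{proof}

\end{document}
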